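# Diophantine Cost-Delay Laws for Long, Uncongested Service Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cloud networks rent capacity in whole units, and service functions change the size of the flows they process. A batch that fills its units at one stage may therefore fail to fill them at the next. We determine the delay that this causes. We consider one client whose flow crosses $L$ stages of comparable workload in an uncongested network, either on dedicated resources or on one server that handles one commodity per timeslot. We ask for the least waiting backlog at which the cost is within a factor $1+\epsilon$ of the minimum. Backlog $O(\min\{L,1/\epsilon\})$ always suffices. For randomly drawn packet sizes, with high probability no policy does better, even with constant and known arrivals. The $[O(\epsilon),O(1/\epsilon)]$ tradeoff of dynamic cloud network control thus cannot be improved uniformly in the chain length. When a fixed set of workloads recurs along the chain, we characterize the tradeoff, up to constant factors in backlog and in $\epsilon$, by the approximate integer relations among the workloads. For algebraic workloads of rational rank $d\ge2$, the optimal backlog is $\min\{L,1/\epsilon\}^{1-1/d+o(1)}$. For long chains that alternately scale by an irrational $\xi$ and by $1/\xi$, the upper exponent of the tradeoff is $1-1/\mu(\xi)$, where $\mu$ is the irrationality exponent. We also give matching bounds on convergence time.

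## I. Introduction

Feng, Llorca, Tulino and Molisch [1] introduced a queuing model for service chains in distributed cloud networks. Their dynamic cloud network control (DCNC) algorithms come within $O(\epsilon)$ of the minimum cost with backlog $O(1/\epsilon)$, and converge in time $O(1/\epsilon^2)$. No converse is given in [1].

Their model combines two features. Resources carry *set-up costs*, so a partly used unit costs as much to allocate as a full one. Functions also perform *flow scaling*, by arbitrary positive real factors. Neither feature causes difficulty in the capacity region, where time sharing removes all rounding. A controller that wants low delay, however, must move finite batches that nearly fill an integer number of units at every stage. This is a problem of simultaneous Diophantine approximation.

In this work, we solve that problem for one client on a fixed, uncongested route whose stages have comparable workloads. The minimum cost is then linear in the input rate, and the arrivals may be constant, so the usual causes of a cost-delay tradeoff are absent. Within this setting, we make the following contributions.

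- For chains in which a fixed set of workloads recurs, we give one formula for the optimal backlog, up to constants, for every length and every $\epsilon\in[0,1]$. The converse covers all policies, including those that know future arrivals.
- We evaluate the formula. For long chains with two packet sizes, the exponents that occur are exactly $\{0\}\cup[1/2,1]$.
- We show that every chain admits waiting backlog $3\min\{L,\lceil1/\epsilon\rceil\}$, and that random chains require this order with high probability. For random chains with $L\ge1/\epsilon$, both exponents of [1], for backlog and for convergence time, are optimal.
- We separate the two scheduling styles of [1]. On one server, the lower bounds hold for all policies that serve one commodity per timeslot, as DCNC-L does. A policy that mixes commodities, as DCNC-Q is allowed to do, attains minimum cost with constant backlog.

For a fixed chain, the optimal backlog stops growing once $\epsilon$ is small enough. Our lower bounds therefore limit guarantees that are uniform in the chain length. They are not statements about $\epsilon\to0$ on a fixed network.

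Section II discusses earlier work and Section III gives the model. Section IV states the characterization, Section V describes the algorithms, and Section VI derives the performance laws. Examples, extensions and conclusions follow in Sections VII–IX. The main proofs are in the appendices.

## II. Related Work

Berry and Gallager [2] proved an $\Omega(1/\sqrt\epsilon)$ delay bound for a link with strictly convex cost. With piecewise linear costs, the optimal order can be logarithmic [3], while breakpoints of the cost curve can force order $1/\epsilon$ [4]. Qu and Varma [5] recently obtained tight bounds of these three orders for a queue with controlled arrivals. All of these converses rely on randomness in a fixed system.

Several results improve on the generic drift-plus-penalty guarantees. Huang and Neely [6] obtain $O(\log^2(1/\epsilon))$ backlog for finite action sets with a unique Lagrange multiplier, dropping a small fraction of packets. Convergence time $O(\log(1/\epsilon)/\epsilon)$ is achievable on a single link [7]. For deterministic convex routing problems, bounded queues are compatible with a vanishing gap [8]. The constants in these results depend on the system. The extension of DCNC to reconfiguration overheads [9] keeps the $[O(\epsilon),O(1/\epsilon)]$ tradeoff.

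Moving one common lot through a serial system is a classical idea [10], and our simplest algorithm does this. Integer-ratio lot sizing [11] approximates total cost within a constant factor, which does not resolve a vanishing gap to the minimum. For rational scaling factors, a waste-free batch is a repetition vector of a synchronous dataflow graph [12]. We use standard transference between small linear forms and simultaneous approximations [13], [14], which plays a similar role in Hamiltonian perturbation theory [15]. We are not aware of an earlier Diophantine characterization of a cost-delay tradeoff.

## III. Model and Problem Formulation

### A. Cloud Network Model

We use the model of [1] with equal resource units. In each timeslot, a processor or link may allocate $k\in\{0,\dots,K\}$ units, obtaining capacity $k$ at cost $k$. The case $K=1$ is the ON/OFF setting. We omit per-flow costs, which on a fixed route add a constant to the average cost.

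### B. Service Model

One client requests a chain of $M$ functions. Function $m$ has scaling factor $\xi^{(m)}$ and processing-transmission ratio $r^{(m)}$. The packet sizes are $s_0=1$ and $s_m=\xi^{(1)}\cdots\xi^{(m)}$.

The flow crosses $L$ *stages*. The *workload* $\gamma_\ell$ is the capacity that stage $\ell$ spends per source packet. We treat two deployments together.

- **Pipeline.** The network is a directed line, and function $m$ is available only at node $m$, as permitted in [1, Sec. VIII-A]. Processors and links alternate, so $L=2M$, $\gamma_{2m-1}=r^{(m)}s_{m-1}$ and $\gamma_{2m}=s_m$.
- **Shared server.** One node hosts every function and processes at most one commodity per timeslot. Here $L=M$ and $\gamma_m=r^{(m)}s_{m-1}$.

We assume $L\ge2$ and $1\le\gamma_\ell\le R$ for an integer $R$. We write $\Gamma=\sum_\ell\gamma_\ell$.

### C. Queuing Model

Arrivals are i.i.d. in $[0,1]$ with mean $\lambda>0$, so their variance is at most $\lambda$. Constant arrivals are allowed. As in [1], packets are arbitrarily divisible.

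All flows are measured in source packets. Let $X_0(t)$ be the arrivals before slot $t$, and let $X_\ell(t)$ be the flow that has passed stage $\ell$ before slot $t$, with $X_\ell(0)=0$. If stage $\ell$ uses $k_\ell(t)$ units in slot $t$, then

$$X_\ell(t)\le X_\ell(t+1)\le X_{\ell-1}(t),\qquad \gamma_\ell\,[X_\ell(t+1)-X_\ell(t)]\le k_\ell(t).\tag{1}$$

The backlog is $Q(t)=X_0(t)-X_L(t)$ and the cost is $h(t)=\sum_\ell k_\ell(t)$.

Unless stated otherwise, the network is *uncongested*:

$$\lambda\le\min\Big\{\frac14,\frac{K}{4RL}\Big\}\ \ \text{(pipeline)},\qquad \lambda\le\frac1{4RL}\ \ \text{(shared server)}.\tag{2}$$

On the shared server, this allows a constant utilization. The lower bounds do not use (2).

### D. Problem Formulation

The minimum average cost is $h^*=\lambda\Gamma$. Every packet spends at least $L$ slots in the network, so we define the *waiting backlog*

$$B=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\,Q(\tau)-\lambda L .$$

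By Little's law, $B/\lambda$ measures the mean queuing delay. Let $B^*(\epsilon)$ be the infimum of $B$ over all policies with $\limsup_t\frac1t\sum_{\tau<t}\mathbb E\,h(\tau)\le(1+\epsilon)h^*$.

The *convergence time* $T^*(\epsilon)$ is the least integer $T\ge1$ for which some policy satisfies

$$\frac1t\sum_{\tau<t}\mathbb E\,h(\tau)\le(1+\epsilon)h^*,\qquad \frac{\mathbb E\,Q(t)}t\le\epsilon\lambda,\qquad\text{for all }t\ge T.\tag{3}$$

These are the criteria of [1, Thm. 3] in relative form, with the flow conservation violation summed over the queues.

Throughout, $N=\min\{L,1/\epsilon\}$, with $1/0=\infty$. We write $\|\cdot\|$ for the Euclidean norm and $\langle y\rangle$ for the distance from $y$ to the nearest integer.

## IV. The Cost-Delay Frontier

Fix a vector $g\in[1,R]^p$ of *types* and a number $P$. A chain is *recurrent* if:

- every workload is one of $g_1,\dots,g_p$; and
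- the stages can be cut into $n\ge L/P$ consecutive blocks, each containing every type.

Note that $p\le P$. Periodic workload sequences are recurrent. Define

$$\beta(\epsilon)=\sup\Big\{\min\Big(\frac1{|u\cdot g|},\ \frac n{\|u\|}\Big)\ :\ u\in\mathbb Z^p,\ \ |u\cdot g|>\epsilon\|u\|\Big\},\tag{4}$$

with $\sup\emptyset=0$.

**Theorem 1.** *There is a constant $C$, depending only on $R$ and $P$, such that for every recurrent chain satisfying (2) and every $\epsilon\in[0,1]$,*

$$\frac{\beta(C\epsilon)}C\ \le\ 1+B^*(\epsilon)\ \le\ C\,\big[1+\beta(\epsilon/C)\big].$$

*Proof.* The upper bound follows from Lemmas 1 and 2 below. The lower bound is proved in Appendix C. ∎

Theorem 1 identifies the only obstruction to low delay: an integer relation $u\cdot g\approx0$ that nearly holds, but cannot be made exact by changing the workloads by about $\epsilon$.

To see why such a relation matters, weight the numbers of units used in a block by $u$. The result is an integer, yet it has to track a quantity that drifts at rate $u\cdot g$ per source packet. The controller can release about $1/|u\cdot g|$ packets at once, jumping from one integer to the next. Alternatively, it can absorb the drift by storing about $1/\|u\|$ packets in each of the $n$ blocks. These are the two terms in (4).

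## V. Wave Control Algorithms

### A. Plans and Their Execution

Let $H$ be a positive integer. An *$(H,\epsilon)$-plan* is an array $x_\ell^j$, with $x^0_\ell=0$, such that

$$(j-1)H\le x_L^j\le\dots\le x_1^j\le jH\qquad(j\ge1),\tag{5}$$

$$\big\lceil\gamma_\ell(x_\ell^j-x_\ell^{j-1})\big\rceil\le\gamma_\ell(x_\ell^j-x_\ell^{j-1})+\epsilon H\gamma_\ell\qquad(j\ge2).\tag{6}$$

The number $x_\ell^j$ is the cumulative flow through stage $\ell$ after the $j$-th *wave*. By (5), a wave needs at most $2RH$ units at each stage.

Put $\sigma=\lceil2RH/K\rceil$. Let $\Pi=\sigma$ for the pipeline and $\Pi=L\sigma$ for the shared server. A plan is executed as follows.

1. Wave $j$ starts in the first slot $\tau_j$ with $X_0(\tau_j)\ge jH$ and, if $j>1$, $\tau_j\ge\tau_{j-1}+\Pi$.
2. Stage $\ell$ raises its cumulative flow to $x_\ell^j$ during the $\sigma$ slots that begin at $\tau_j+(\ell-1)\sigma$, using as few units as possible.

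A stage needs only the plan and a start signal from its predecessor. It does not need to know $\lambda$.

**Lemma 1.** *Under (2), executing an $(H,\epsilon)$-plan gives, for every $t$,*

$$\sum_{\tau<t}\mathbb E\,h(\tau)\le(1+\epsilon)h^*t+L,\qquad \mathbb E\,Q(t)\le\lambda L+3H.$$

*Proof.* See Appendix A. ∎

### B. Two Plans for Arbitrary Chains

The *common-lot plan* takes $H=\lceil1/\epsilon\rceil$ and $x_\ell^j=jH$. Rounding wastes less than one unit per stage and wave, so (6) holds.

The *rounding plan* takes $H=L$, $x_0^j=jL$ and $x_\ell^j=\lfloor\gamma_\ell x_{\ell-1}^j\rfloor/\gamma_\ell$. Each stage holds back less than one packet, so (5) holds. Every $\gamma_\ell x_\ell^j$ is an integer, so (6) holds with $\epsilon=0$.

### C. The Lattice Plan

For a recurrent chain and $\epsilon\in[0,1]$, set

$$A=p^{p/2},\qquad \delta=\frac{\epsilon}{12pA},\qquad b=\max\{1,\beta(\delta)\},\qquad \rho=\max\Big\{\frac1n,\frac\epsilon6\Big\},$$

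$$D=\frac{pAb}2,\qquad H=\lceil(2P+3)D\rceil,\qquad F(u)=\sqrt{(u\cdot g)^2+\rho^2\|u\|^2}.$$

1. *Adjust the workloads.* Let $U$ be the span of the integer vectors with $F(u)<1/b$, and let $g_U$ be the orthogonal projection of $g$ onto $U$. Put $g'=(1+\epsilon/2)(g-g_U)$.
2. *Choose unit counts.* For each $j\ge1$, choose $k^j\in\mathbb Z^p$ of the form
$$k^j=jHg'+y_j\,g+z^j,\qquad |y_j|\le D,\quad\|z^j\|\le\rho D.\tag{7}$$
3. *Assign flows.* Let $\chi=1$ if $\rho=1/n$, and $\chi=0$ otherwise. For a stage $\ell$ of type $i$, put
$$x_\ell^j=jH+y_j+\chi\frac{z_i^j}{g_i}-D-\frac{2\ell D}n.\tag{8}$$

When $\chi=1$, the approximation errors $z^j$ are stored in small buffers along the chain. When $\chi=0$, they are paid for with unused capacity.

**Lemma 2.** *The vectors in (7) exist, and (8) is an $(H,\epsilon)$-plan.*

*Proof.* See Appendix B. ∎

## VI. Performance Analysis

### A. Average Cost and Backlog

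Call a chain *random* if a fixed set of at least $L/2$ stages have independent workloads, uniform on $[1,2]$. The other workloads are arbitrary in $[1,R]$. In both deployments, this covers independent uniform sizes $s_m\in[1,2]$ with $r^{(m)}=1$.

**Theorem 2.** *Every chain satisfying (2) has $B^*(\epsilon)\le3\min\{L,\lceil1/\epsilon\rceil\}$. Conversely, with probability at least $1-16Le^{-L/70}$, a random chain satisfies*

$$1+B^*(\epsilon)\ge c\min\{L,1/\epsilon\}$$

*for all $\epsilon\in[0,1]$ and all arrival laws of Section III, where $c>0$ depends only on $R$.*

*Proof.* The upper bound is Lemma 1 applied to the plans of Section V-B. The converse is proved in Appendix C. ∎

Recurrent chains can do polynomially better. Let $d$ be the dimension of the rational span of $g_1,\dots,g_p$.

**Corollary 1.** *Fix $g$, $R$ and $P$. For recurrent chains satisfying (2), as $N\to\infty$:*

1. *If the rational span of the types is a number field, then $1+B^*(\epsilon)=\Theta(N^{1-1/d})$.*
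2. *If the types are algebraic, then $1+B^*(\epsilon)=N^{1-1/d+o(1)}$.*
3. *For Lebesgue-almost every $g$, we have $1+B^*(\epsilon)=N^{1-1/p+o(1)}$.*

An *alternating chain* has $M$ even, $r^{(m)}=1$, and scaling factors $\xi,1/\xi,\xi,\dots$ with $\xi>1$. It is recurrent with $g=(1,\xi)$ and $P=2$.

For irrational $\xi$, the *irrationality exponent* $\mu(\xi)$ is the supremum of those $\mu$ for which $|\xi-a/q|<q^{-\mu}$ holds for infinitely many fractions $a/q$.

**Corollary 2.** *Fix $\xi$. For each $\epsilon$, take any alternating chain with $L\ge2/\epsilon$ that satisfies (2). Then*

$$\limsup_{\epsilon\to0}\frac{\log(1+B^*(\epsilon))}{\log(1/\epsilon)}=\begin{cases}0,&\xi\text{ rational},\\ 1-1/\mu(\xi),&\xi\text{ irrational}.\end{cases}$$

*The values that occur are exactly $\{0\}\cup[1/2,1]$.*

*Proof.* Both corollaries are proved in Appendix D. ∎

### B. Convergence Time

**Theorem 3.** *Assume (2) and $0<\epsilon<1$. For recurrent chains, with $C$ depending only on $R$ and $P$,*

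$$\frac{\lambda L+\beta(C\epsilon)}C\ \le\ 1+\epsilon\lambda T^*(\epsilon)\ \le\ C\,\big[1+\lambda L+\beta(\epsilon/C)\big].$$

*For random chains, with the probability stated in Theorem 2, $1+\epsilon\lambda T^*(\epsilon)=\Theta(\lambda L+N)$, with constants depending only on $R$.*

*Proof.* See Appendix C. ∎

Thus, for small $\epsilon$, a random chain with $L\ge1/\epsilon$ must receive $\Omega(1/\epsilon^2)$ source packets in expectation before it converges. This holds for constant arrivals, so it is not a cost of learning the input rate.

## VII. Examples

Consider alternating chains.

*Rational scaling.* If $\xi=a/q$, every nonzero $|u\cdot g|$ is at least $1/q$. Hence $\beta\le q$, and minimum cost is attained with waiting backlog $O(q)$ at every length.

*A quadratic irrational.* Let $\xi=\sqrt2$. A wave of 12 packets uses $12+17=29$ units per block, where $28.97$ are needed. This is a gap of about $0.1\%$. The errors $17-12\sqrt2\approx0.029$ and $41-29\sqrt2\approx-0.012$ have opposite signs, so small buffers can cancel them against each other. By Corollary 1, the optimal waiting backlog at exactly minimum cost is $\Theta(\sqrt L)$.

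*A small header.* Let $\xi=1+\theta$ with $\theta$ small. The vector $u=(-1,1)$ gives $\beta(\epsilon)\ge\min\{1/\theta,n/\sqrt2\}$ whenever $\epsilon<\theta/\sqrt2$. If $\theta$ is a suitable constant multiple of $\epsilon$, a long chain needs backlog $\Omega(1/\epsilon)$. Expansion by $\sqrt2$ needs only $O(1/\sqrt\epsilon)$. A slight expansion can therefore cause far more delay than a large one.

## VIII. Extensions

### A. Pipelines at Constant Load

Consider a pipeline with any $K\ge1$, and replace (2) by $\lambda\le1/(4R)$. Take $\Pi=2RH$. Cut the flow of stage $\ell$ in wave $j$ into consecutive pieces of size $1/\gamma_\ell$, the last possibly smaller. Serve the piece that begins at cumulative position $y$ in slot

$$\tau_j+\lfloor R(y-(j-2)H)\rfloor+(R+1)(\ell-1).$$

The floor lies in $[0,\Pi)$, and pieces of one wave begin at least $1/R$ apart. Hence no two pieces of a stage share a slot. A piece depends only on pieces of the preceding stage that belong to earlier waves, or that belong to the same wave and begin before $y+1$. All of these are served earlier.

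Each wave lasts at most $\Pi+(R+1)L$ slots, and $2\lambda\Pi\le H$. Inequality (9) of Appendix A then gives $B\le3H+R\lambda L$. The extra term has the order of the unavoidable transit backlog $\lambda L$. Our bounds on the total backlog $B^*+\lambda L$ therefore remain tight up to constants.

### B. Mixing Commodities

Suppose that the shared server may divide a unit among commodities, and that (2) holds. Let $Q_\ell=X_{\ell-1}-X_\ell$. Whenever $\sum_\ell\gamma_\ell Q_\ell\ge1$, allocate one unit and fill it, giving priority to later stages. No capacity is wasted, so the average cost is at most $h^*$.

Stage 1 is served only when $X_1-X_L<1$, so $X_1-X_L\le2$ at all times. The normalized remaining work $G=X_0-\sum_\ell\gamma_\ell X_\ell/\Gamma$ therefore satisfies $Q_1\le G\le Q\le Q_1+2$.

Whenever $G\ge3$, the server works and removes $1/\Gamma\ge2\lambda$ from $G$. Hence $G(t)\le4+Z(t)$, with $Z$ as in Appendix A. It follows that $\mathbb E\,Q(t)\le6.5$.

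On random chains, serving one commodity per slot thus loses a factor $\Omega(\min\{L,1/\epsilon\})$ in backlog. This compares the two classes of policies. We do not claim that DCNC-Q itself attains the constant bound.

## IX. Conclusions

For one uncongested service chain with comparable workloads, flow scaling and whole-unit allocation create a cost-delay tradeoff without any randomness in the demand. On long random chains, the exponents of [1] are optimal. On recurrent chains, the approximate integer relations among the workloads determine how far they can be improved. The corresponding question for many clients that share units and choose their routes remains open.

## Appendix A: Proof of Lemma 1

The schedule satisfies (1) because of (5). The choice of $\Pi$ prevents two waves from using one resource in the same slot.

Condition (2) gives

$$2\lambda\Pi\le H,\qquad \lambda L(\sigma-1)\le 2RH\lambda L/K\le H/2.$$

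For the pipeline, the first inequality follows from $2\lambda\sigma\le H/L+1/2\le H$. For the shared server, it follows from $\sigma\le2RH$.

Let $J(t)$ be the number of waves with $\tau_j\le t$, so that $HJ(t)\le X_0(t)$. The first wave wastes at most $L$ units. By (6), the cost before slot $t$ is at most $(1+\epsilon)\Gamma HJ(t)+L$. This proves the cost bound.

For the backlog, let $t_i=\min\{t:X_0(t)\ge iH\}$ and $j=J(t)+1$. The start rule gives $t<\tau_j=t_i+(j-i)\Pi$ for some $i\le j$. With $s=\min\{t_i-1,t\}$, we have $X_0(s)<iH$ and $t-s\le(j-i)\Pi$. Hence $jH>X_0(s)+2\lambda(t-s)$, and

$$X_0(t)\le(J(t)+1)H+Z(t),\qquad Z(t)=\max_{0\le s\le t}\big[X_0(t)-X_0(s)-2\lambda(t-s)\big].$$

Kingman's bound [16] states that a random walk with step mean $-m<0$ and step variance $v$ has expected maximum at most $v/(2m)$. Thus $\mathbb E\,Z(t)\le1/2$.

If every wave lasts at most $\Delta$ slots, then $X_L(t+\Delta)\ge(J(t)-1)H$. Therefore

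$$\mathbb E\,Q(t)\le\lambda\Delta+2H+\tfrac12\qquad\text{for all }t,\tag{9}$$

the case $t<\Delta$ being immediate. Taking $\Delta=L\sigma$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

We use two facts about a lattice of rank $j$ in a Euclidean space.

- *Minkowski's second theorem* [13]: the product of its successive minima is at most $j^{j/2}$ times its determinant.
- *Banaszczyk's transference theorem* [14]: its covering radius, multiplied by the length of a shortest nonzero dual vector, is at most $j/2$.

The norm $F$ is Euclidean. Let $f_1\le\dots\le f_p$ be the successive minima of $\mathbb Z^p$ under $F$, attained by independent vectors $u_1,\dots,u_p$. If $q=\dim U$, then $u_1,\dots,u_q$ span $U$ and have $F(u_i)<1/b$. All later minima are at least $1/b$.

By Minkowski's theorem, any independent integer vectors $v_1,\dots,v_j$ satisfy

$$\operatorname{vol}_F(v_1,\dots,v_j)\ge f_1\cdots f_j/A.\tag{10}$$

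### A. The Adjustment Is Small

Let $i\le q$. Then $|u_i\cdot g|<1/b$ and $\|u_i\|/n<1/b$. Since $b\ge\beta(\delta)$, definition (4) forces

$$|u_i\cdot g|\le\delta\|u_i\|\le\delta f_i/\rho.$$

By (10) and Hadamard's inequality, $u_i$ is at $F$-distance at least $f_i/A$ from the span of the other $q-1$ vectors. Every $v=\sum_{i\le q}t_iu_i$ therefore has $|t_i|f_i\le AF(v)$. Consequently,

$$|v\cdot g|\le\frac{pA\delta}\rho F(v)=\frac{\epsilon}{12\rho}F(v)\le\frac12|v\cdot g|+\frac\epsilon{12}\|v\|.$$

Thus $|v\cdot g|\le\epsilon\|v\|/6$ on $U$, that is,

$$\|g_U\|\le\epsilon/6.\tag{11}$$

In particular, $q<p$.

### B. The Unit Counts Exist

Apply (10) to $u_1,\dots,u_q,u$, where $u\in\mathbb Z^p\setminus U$. It shows that $u$ is at $F$-distance at least $f_{q+1}/A\ge1/(Ab)$ from $U$. The image of $\mathbb Z^p$ in $\mathbb R^p/U$ is therefore a lattice with no nonzero vector shorter than $1/(Ab)$.

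Its dual lattice is $\mathbb Z^p\cap U^\perp$, with the dual norm

$$F^*(v)=\min\Big\{\sqrt{y^2+\|z\|^2/\rho^2}\ :\ v=yg+z\Big\}.$$

By transference, every point of $U^\perp$ is within $F^*$-distance $pAb/2=D$ of an integer vector. Applying this to $jHg'\in U^\perp$ gives (7).

### C. The Plan Is Valid

In (8), we have $|\chi z_i^j/g_i|\le D/n$, while the last term decreases by $2D/n$ per stage. Hence $x_\ell^j$ is nonincreasing in $\ell$, and $x_1^j\le jH$. Also,

$$x_L^j\ge jH-3D-2PD\ge(j-1)H.$$

This proves (5).

For $j\ge2$ and a stage $\ell$ of type $i$, equations (7) and (8) give

$$(k_i^j-k_i^{j-1})-g_i(x_\ell^j-x_\ell^{j-1})=\frac\epsilon2Hg_i-\Big(1+\frac\epsilon2\Big)H(g_U)_i+(1-\chi)(z_i^j-z_i^{j-1}).$$

By (11), the second term on the right has magnitude at most $\epsilon H/4$. The third vanishes unless $\rho=\epsilon/6$, in which case its magnitude is at most $\epsilon D/3\le\epsilon H/15$. The right side therefore lies in $[0,\epsilon Hg_i]$. Since $k_i^j-k_i^{j-1}$ is an integer, (6) follows. ∎

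## Appendix C: Converse Bounds and Proof of Theorem 3

### A. Reduction to One Window

For $x=(x_0,\dots,x_L)$, define

$$Y(x)=\sum_{\ell=1}^L|x_\ell-x_{\ell-1}|,\qquad W(x)=\sum_{\ell=1}^L\langle\gamma_\ell x_\ell\rangle.$$

Call $(B,\epsilon)$ *$T$-feasible* if, for every $\zeta>0$, there is a random vector $x$ such that $x_0$ is distributed as the sum of $T$ arrivals and

$$\mathbb E\,Y\le2B+\zeta,\qquad \mathbb E\,W\le\epsilon h^*T+\zeta.$$

This property is preserved when $B$ increases.

**Lemma 3.** *For every $T\ge1$, the pair $(B^*(\epsilon),\epsilon)$ is $T$-feasible. For $\epsilon>0$, so is the pair $(3\epsilon\lambda\max\{T,T^*(\epsilon)\},\,6\epsilon)$.*

*Proof.* Take $x_\ell=X_\ell(t+T)-X_\ell(t)$, with $t$ random and independent of the system. Since $X_0\ge X_1\ge\dots\ge X_L$, we have $Y\le Q(t)+Q(t+T)$.

Each stage uses an integer number of units in the window, so $W$ is at most the capacity wasted there. Since $X_\ell\ge X_0-Q$, the expected capacity wasted before a slot $t_0$ is at most

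$$\sum_{\tau<t_0}\mathbb E\,h(\tau)-h^*t_0+\Gamma\,\mathbb E\,Q(t_0).\tag{12}$$

For the first claim, take a policy with cost gap at most $\epsilon$ and waiting backlog $B$. Replace $X_\ell(t)$ and $k_\ell(t)$ by $X_\ell(t+\ell)$ and $k_\ell(t+\ell)$. By (1), the shifted flows still start at zero and are still ordered, so the preceding bounds apply to them. Their average backlog is $B$, and their average cost is no larger than before.

There are arbitrarily large $t_0$ at which the shifted backlog has mean at most $B+1$. For these, (12) is at most $\epsilon h^*t_0+o(t_0)$. Choose $t$ uniformly in $\{0,\dots,t_0-T\}$. Let $t_0\to\infty$, and then let $B$ approach $B^*(\epsilon)$.

For the second claim, take a policy satisfying (3) from time $T^*(\epsilon)$, and use the unshifted flows. Put $T'=\max\{T,T^*(\epsilon)\}$ and choose $t$ uniformly in $\{T',\dots,2T'-1\}$. The mean backlog at either end of the window is at most $3\epsilon\lambda T'$. At $t_0=3T'$, (12) is at most $6\epsilon h^*T'$. Each slot belongs to the window with probability at most $T/T'$, which gives the claim. ∎

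### B. Recurrent Chains

Let $u\in\mathbb Z^p$ and $\theta=|u\cdot g|$. Suppose that $8RP\epsilon\|u\|<\theta\le1/64$, and that $(B,\epsilon)$ is $T$-feasible for $T=\lceil1/(2\lambda\theta)\rceil$. We show that

$$B\ge\frac1{32RP}\min\Big(\frac1\theta,\frac n{\|u\|}\Big).\tag{13}$$

We have $\lambda T\le1/\theta$ and $\operatorname{Var}x_0\le\lambda T$. Thus $\mathbb E|\theta x_0-\tfrac12|\le\sqrt\theta+\theta<\tfrac14$, and so $\mathbb E\langle\theta x_0\rangle\ge\tfrac14$.

Fix a block with first stage $f$, and choose in it a stage $\ell_i$ of each type $i$. Let $Y'$ and $W'$ be the contributions of this block to $Y$ and $W$. The identity

$$(u\cdot g)x_0=\sum_iu_ig_ix_{\ell_i}+(u\cdot g)(x_0-x_f)+\sum_iu_ig_i(x_f-x_{\ell_i})$$

and the integrality of $u$ give

$$\langle\theta x_0\rangle\le\|u\|W'+\theta Y+RP\|u\|Y'.$$

Average over the $n$ blocks, take expectations, and let $\zeta\to0$. This yields

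$$\frac14\le\frac{\|u\|\,\epsilon h^*T}n+2B\Big(\theta+\frac{RP\|u\|}n\Big).$$

Since $h^*T/n\le RP/\theta$, the first term on the right is at most $1/8$. This proves (13).

Vectors with $\theta>1/64$ contribute at most 64 to (4). By Lemma 3,

$$\beta(8RP\epsilon)\le64RP\,(1+B^*(\epsilon)),$$

which is the lower bound in Theorem 1.

### C. Random Chains

Let $S\ge L/2$ be the number of random stages. We first show that, with probability at least $1-16Se^{-0.03S}\ge 1-16Le^{-L/70}$,

$$x\in[2,S-1]^{L+1}\ \text{ and }\ Y(x)\le S/20000\quad\Longrightarrow\quad W(x)\ge S/48.\tag{14}$$

Consider sequences $z$, indexed by the random stages, with entries in $\frac1{16}\mathbb Z\cap[1,S]$ and total variation at most $S/6400$. The increments of $16z$ are integers whose absolute values sum to at most $S/400$. Since $\sum_{v\in\mathbb Z}200^{-|v|}=201/199$, the number of such sequences is at most

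$$16S\cdot200^{S/400}(201/199)^S\le16Se^{0.024S}.$$

For $z\ge1$ and $\gamma$ uniform on $[1,2]$, we have $\Pr\{\langle\gamma z\rangle\ge1/4\}\ge1/3$. By Hoeffding's inequality, a fixed sequence has fewer than $S/6$ stages with $\langle\gamma_\ell z_\ell\rangle\ge1/4$ with probability at most $e^{-S/18}$. By a union bound, with the stated probability no sequence has this defect.

Now let $x$ satisfy the hypothesis of (14). Round it along the random stages as follows. Begin at a nearest grid point. Keep the current value while it is within $1/16$ of $x_\ell$, and otherwise reset to a nearest grid point.

Between resets, $x$ changes by more than $1/32$, and the jump of $z$ exceeds this change by at most $1/16$. The total variation of $z$ is therefore at most $3Y(x)\le S/6400$. Since $|\gamma_\ell x_\ell-\gamma_\ell z_\ell|\le1/8$, at least $S/6$ stages have $\langle\gamma_\ell x_\ell\rangle\ge1/8$. This proves (14).

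Assume (14), and put $b_\epsilon=10^{-6}\min\{L,1/\epsilon\}/R$. We claim that

$$b_\epsilon\ge1\quad\Longrightarrow\quad(b_\epsilon,\epsilon)\text{ is not $T$-feasible for }T=\lceil40b_\epsilon/\lambda\rceil.\tag{15}$$

Suppose otherwise, and note that $40b_\epsilon\le\lambda T\le41b_\epsilon$. Markov's inequality gives $\Pr\{Y>8b_\epsilon\}\le1/4+\zeta$. Chebyshev's inequality gives $\Pr\{|x_0-\lambda T|>\lambda T/2\}\le1/10$.

For small $\zeta$, with probability at least $1/2$ we therefore have $Y\le8b_\epsilon$ and all $x_\ell\in[12b_\epsilon,70b_\epsilon]$. On this event, (14) applies. Hence

$$S/96\le\epsilon h^*T\le82R\,\epsilon b_\epsilon S\le82\cdot10^{-6}S,$$

a contradiction. Lemma 3 and (15) give $1+B^*(\epsilon)\ge b_\epsilon$, completing the proof of Theorem 2.

### D. Convergence Time

For the upper bounds, execute an $(H,\epsilon/2)$-plan. By Lemma 1 and $L\le\Gamma$, (3) holds once $t\ge(\lambda L+3H)/(\epsilon\lambda)$. The plans of Section V give the stated values.

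For the lower bounds, note first that $\mathbb E\,Q(t)\ge\lambda\min\{t,L\}$. Since $\epsilon<1$, (3) forces $\epsilon\lambda T^*\ge\lambda L$.

For recurrent chains, apply (13) to the second pair in Lemma 3, with $\theta>48RP\epsilon\|u\|$. The window length satisfies $3\epsilon\lambda T\le3\epsilon/\theta\le1$. Hence

$$\beta(48RP\epsilon)\le64RP\,(2+3\epsilon\lambda T^*).$$

For random chains, we may assume $\epsilon\le1/123$ and $b_{6\epsilon}\ge1$, since $N$ is bounded otherwise. Lemma 3 and (15), applied at $6\epsilon$, give $3\epsilon\lambda\max\{T,T^*\}>b_{6\epsilon}$. But $3\epsilon\lambda T\le123\,\epsilon\, b_{6\epsilon}\le b_{6\epsilon}$. Therefore $3\epsilon\lambda T^*>b_{6\epsilon}=\Omega(N)$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

Suppose that, for some $c>0$ and $\omega\ge0$,

$$|u\cdot g|\ge c\|u\|^{-\omega}\qquad\text{for all }u\in\mathbb Z^p\text{ with }u\cdot g\ne0.\tag{16}$$

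Put $\nu=\min\{n,1/\epsilon\}$, which is $\Theta(N)$. We claim that

$$\Omega\big(\nu^{(d-1)/(\omega+1)}\big)\le1+\beta(\epsilon)\le O\big(1+\nu^{\omega/(\omega+1)}\big).\tag{17}$$

For the upper bound, take $u$ as in (4). If $\|u\|\le\nu^{1/(\omega+1)}$, use (16). Otherwise, use the fact that the minimum in (4) is at most $\nu/\|u\|$.

The lower bound is trivial for $d=1$ or bounded $\nu$. For $d\ge2$, choose $d$ rationally independent types. Apply the pigeonhole principle to their combinations with coefficients in $\{0,\dots,m\}$. It gives an integer vector with

$$\|u\|\le dm,\qquad 0<|u\cdot g|\le dRm^{1-d}.$$

In particular, $\omega\ge d-1$. Take $m=\lfloor c'\nu^{1/(\omega+1)}\rfloor$ with $c'$ small. Then (16) ensures $|u\cdot g|>\epsilon\|u\|$, and both terms in (4) are $\Omega(\nu^{(d-1)/(\omega+1)})$. This proves (17).

**Proof of Corollary 1.** By Theorem 1 and (17), it suffices to verify (16).

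1. A fixed integer multiple of a nonzero $u\cdot g$ is an algebraic integer of the field, so its norm is at least 1 in absolute value. Its other $d-1$ conjugates are $O(\|u\|)$. Thus (16) holds with $\omega=d-1$.
2. Schmidt's theorem [17] states that, for rationally independent real algebraic numbers $\alpha_1,\dots,\alpha_d$ and any $\omega>d-1$, there is $c>0$ with $|v\cdot\alpha|\ge c\|v\|^{-\omega}$ for all nonzero integer $v$. Expressing the types in a rational basis gives (16) for every $\omega>d-1$.
3. The set of $g\in[1,R]^p$ with $|u\cdot g|<\|u\|^{-\omega}$ has measure $O(\|u\|^{-\omega-1})$. This is summable over $u\neq0$ for $\omega>p-1$. By the Borel–Cantelli lemma, almost every $g$ has $d=p$ and satisfies (16) for every such $\omega$. ∎

**Proof of Corollary 2.** The rational case is Corollary 1 with $d=1$.

For irrational $\xi$, (16) holds for every $\omega>\mu(\xi)-1$, so the exponent is at most $1-1/\mu(\xi)$. If $\mu(\xi)=\infty$, this upper bound follows from Theorem 2 instead.

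Conversely, let $0<\omega<\mu(\xi)-1$. Infinitely many $u$ satisfy $0<\theta=|u\cdot g|\le\|u\|^{-\omega}$. For each, set $\epsilon=\theta/(2C\|u\|)$, with $C\ge1$ from Theorem 1. Since $n\ge1/\epsilon$,

$$\beta(C\epsilon)\ge1/\theta\ge(2C\epsilon)^{-\omega/(\omega+1)}.$$

Letting $\omega\uparrow\mu(\xi)-1$ proves the formula. Finally, the irrationality exponents of irrational numbers fill exactly $[2,\infty]$ (see [18]), which gives the stated set of values. ∎
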